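# How much can batching inflate the FDR of multiple knockoffs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Emery and Keich proposed to gain power in variable selection by splitting the features into $b$ batches, constructing $d$ knockoffs per feature separately for each batch, and pooling the resulting Lasso entry scores. The evidence that this heuristic controls the false discovery rate (FDR) comes from simulations. We determine how badly it can fail. For their max method with fixed $d$, the largest ratio of the FDR to its nominal level $\alpha$, over all levels and all Gaussian linear models with $p$ features and $n\ge(d+1)p$ observations, is $b^{(d+1)/(2d)+o(1)}$ as $b\to\infty$. For one knockoff it is $(1+o(1))b$. The lower bounds use small levels ($\alpha\le1/b$), and they hold for arbitrarily large batches defined by the recommended clustering.

Failure also occurs at any fixed level. In a balanced one-way layout with no effects, the FDR tends to one as the number of groups grows, provided the batch sizes and $d$ stay bounded. With one knockoff we give a design with 201 features in 40 clustered batches whose FDR exceeds 0.73 at level 0.1.

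## 1 Introduction

Consider the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
with a fixed $n\times p$ design $X$. Feature $j$ is *null* if $\beta_j=0$ and *true* otherwise. The false discovery proportion (FDP) of a reported list of features is the fraction of nulls in it, and the FDR is the expected FDP.

Barber and Candès [1] control the FDR by making each feature compete with an artificial knockoff for entry into the Lasso path. Emery and Keich [4] extended this construction to $d$ knockoffs per feature and, using the framework of [3], proved finite sample FDR control. Knockoffs built for all features at once can be very close to their originals, so they also proposed *batching*. Each batch of features gets its own knockoffs and its own Lasso run, and the scores are then pooled.

Each batch is valid on its own, but the pooled list has no guarantee. With one feature per batch, Emery and Keich observed an FDR of 0.5144 at level 0.5. They recommended defining the batches by clustering, with at least four or five features per batch on average. With these precautions their simulations showed substantial power gains and essentially controlled FDR. It is natural to hope that their theorem extends to batches, perhaps at the cost of a constant factor.

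Earlier work does not decide this. Guan, Ren and Apley [6] prove asymptotic control, under assumptions on the correlations, for a related method that treats one feature at a time. Li and Candès [10] bound the FDR of the underlying selection rule for dependent p-values. Zhang [15] shows that the rule can have FDR close to one on generic dependent scores, but those scores do not come from a knockoff construction. For $d=1$ an upper bound of $1.93\,b\alpha$ follows by summing a maximal inequality of Katsevich and Sabatti [7] over the batches, as Li and Maathuis [9] do over the nodes of a graph.

Here we analyze the batched procedure itself. Let $\Lambda_d(b)$ be the supremum of $\mathrm{FDR}/\alpha$ for the max method, over all levels $\alpha$, all models (1) with $n\ge(d+1)p$, and all partitions into $b$ batches. Theorems 2–5 give, for $b\ge4$,
$$b-1\le\Lambda_1(b)\le(1+\sqrt b)^2,$$
$$\frac{b^{(d+1)/(2d)}}{C_d\sqrt{\log 2b}}\le\Lambda_d(b)\le 8d\,b^{(d+1)/(2d)}\log_2(8b)\qquad(d\ge2),$$
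where $C_d$ depends only on $d$. The lower bounds use levels $\alpha\le1/b$. Thus no constant factor suffices, although additional knockoffs give partial protection: the exponent is $1,3/4,2/3,\dots$ and decreases to $1/2$.

The exponent has a simple source. After centering, an original and each of its knockoffs have correlation $-1/d$. For $d=1$ the original determines the knockoff. For $d\ge2$ some noise remains private to the batch, and reverse hypercontractivity limits how predictable the batch's first null competition can be. We match this limit with a design in which the Lasso sorts the null features by how likely they are to win.

Before turning to the worst case, we show in Theorem 1 that a textbook design defeats batches of bounded size at every fixed level.

## 2 Constructing and scoring batched knockoffs

### 2.1 The procedure

Throughout, the columns $X_j$ of $X$ are linearly independent and of unit length, and $n\ge(d+1)p$. Without loss of generality $\sigma=1$. Write $\Sigma=X^TX$ and $\Theta=\Sigma^{-1}$. The batches and the knockoffs do not depend on $y$. We call the batches *clustered* if they arise, as in [4], from cutting the Euclidean average-linkage tree of the columns into $b$ clusters.

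The *copies* of feature $j$ are $X_j^0=X_j$ and its knockoffs $X_j^1,\dots,X_j^d$. For a batch $I$, the columns of *run $I$* are all $p$ originals and the $d|I|$ knockoffs of that batch. The construction in [4, Section 3] has the following properties, which determine the joint law of all the scores.

- **(K1)** In run $I$ all columns have unit length. Copies of distinct features $i,j$ have inner product $\Sigma_{ij}$, and distinct copies of one feature have inner product $1-s_I$.
- **(K2)** $s_I$ is the largest number in $[0,1]$ for which (K1) is possible.
- **(K3)** Knockoffs from different batches have mutually orthogonal components outside the column space of $X$.

In each run we minimize $\frac12\|y-\sum_x\theta_xx\|^2+t\|\theta\|_1$, where $x$ ranges over the columns. If there are several minimizers we take the one of least Euclidean norm. The *score* of a column is the supremum of the penalties $t>0$ at which its coefficient is nonzero, or zero if there are none. We use the exact path rather than a grid. Only the scores of the copies of features in $I$ are kept from run $I$.

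The tuning parameters are $c=i_c/(d+1)$ and $\lambda=i_\lambda/(d+1)$, with $0<c\le\lambda\le1/2$. A feature is an *original win* if its original score is among the $i_c$ largest of its $d+1$ scores. It is a *knockoff win* if that score is not among the $i_\lambda$ largest, and it is ignored otherwise. All ties are broken at random.

Each feature is assigned one of its $i_c$ largest scores, $W_j$. For an original win this is the original score. For a knockoff win it is a knockoff score chosen by the mirandom map of [3]. The assignment is designed so that, when the rank of the original is uniform, the rank of $W_j$ is independent of the outcome of the competition.

The features are sorted by decreasing $W_j$, and we report the original wins in the longest initial segment for which
$$\rho\cdot\frac{\tau+\#\{\text{knockoff wins}\}}{\#\{\text{original wins}\}\vee1}\le\alpha,\qquad \rho=\frac{c}{1-\lambda}\in[1/d,1].\tag{2}$$
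The procedure of [4] has $\tau=1$. We allow any offset $\tau\ge1$, because a larger offset is the obvious remedy (see [13] for smaller ones). The *max method* has $i_c=i_\lambda=1$, so $\rho=1/d$ and $W_j$ is the largest score of feature $j$. For $d=1$ it is batched-knockoff+.

### 2.2 The geometry of a batch

Let $X_j^\dagger$ be the $j$th column of $X\Theta$, so that $\langle X_j^\dagger,X_i\rangle=\delta_{ij}$. For $j\in I$ let $\bar X_j$ be the mean of its $d+1$ copies, and put
$$a_I^2=\frac{d}{d+1}s_I,\qquad D_j^k=\frac{X_j^k-\bar X_j}{a_I},\qquad \zeta_j^k=\langle D_j^k,y\rangle.$$

**Lemma 1.**

(a) For $k\ge1$ we have $X_j^k=X_j-s_IX_j^\dagger+U_j^k$, with $U_j^k$ orthogonal to the column space of $X$. For $i,j\in I$,
$$\langle U_i^k,U_j^l\rangle=s_I(1+\delta_{kl})\delta_{ij}-s_I^2\Theta_{ij},\qquad s_I=\min\Big\{1,\frac{d+1}{d\,\|\Theta_{II}\|}\Big\},$$
where $\|\Theta_{II}\|$ is the largest eigenvalue of $\Theta_{II}$.

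(b) $D_j^0,\dots,D_j^d$ are unit vectors with mutual inner products $-1/d$. They are orthogonal to $\bar X_j$ and to every column of run $I$ that is not a copy of $j$.

(c) For $k\ge1$, the vector $D_j^k+D_j^0/d$ is also orthogonal to $D_j^0$ and to every column of every other run.

*Proof.* Property (K1) determines $X^TX_j^k$, and hence the projection of $X_j^k$ on the column space of $X$. Subtracting the inner products of these projections gives those of the $U_j^k$. The resulting matrix has eigenvalues $s_I$ (if $d>1$) and $s_I(d+1-ds_I\mu)$, where $\mu$ runs over the eigenvalues of $\Theta_{II}$. Now (K2) gives the formula for $s_I$.

Part (b) follows directly from (K1). For (c), orthogonality to $D_j^0$ follows from (b). The vector equals $(U_j^k-d^{-1}\sum_{l\ge1}U_j^l)/a_I$, so (K3) gives the rest. ∎

The constraint on $s_I$ appears in [5] for a single batch of model-X knockoffs, and in [6] for singleton batches.

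Let $N_I$ be the set of nulls in $I$. Let $\mathcal F_I$ be generated by the $\langle\bar X_j,y\rangle$, $j\in N_I$, and by the inner products of $y$ with those columns of run $I$ that are not copies of members of $N_I$. By (b), the vectors $\zeta_j=(\zeta_j^0,\dots,\zeta_j^d)$, $j\in N_I$, are i.i.d. and independent of $\mathcal F_I$. Their entries are standard normal with correlation $-1/d$. We call $(\zeta_j^k+\zeta_j^0/d)_{k\ge1}$ the *private noise* of $j$.

The next lemma is the argument of [3, 4] applied to one batch.

**Lemma 2.** Fix $(c,\lambda)$ and list the nulls of one batch in their sorted order. Their outcomes are i.i.d., with probability $c$ of an original win and $1-\lambda$ of a knockoff win.

*Proof.* Permuting the entries of $\zeta_j$ permutes the scores of feature $j$ and leaves the other scores of the run unchanged. So, given the unordered scores of each feature in the batch, the ranks of the null originals are independent and uniform. By the design of $W_j$, the null outcomes are then independent of the $W_j$ of the batch, and hence of its order. ∎

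### 2.3 Reading scores off the Lasso path

We use standard facts about the Lasso [14]. The residual $r(t)$ is unique, and it is continuous and piecewise linear in $t$ with finitely many pieces. A coefficient vector is optimal exactly when its residual satisfies $|\langle x,r\rangle|\le t$ for every column, with $\langle x,r\rangle=t\,\mathrm{sign}(\theta_x)$ whenever $\theta_x\ne0$.

**Definition 1.** A column $x$ is *in at $t_0$* if its coefficient is nonzero in every solution at penalty $t_0$. It is *out at $t_0$* if $|\langle x,r(t)\rangle|<t$ for all $t\ge t_0$.

In the first case its score is at least $t_0$, and in the second it is less than $t_0$.

**Lemma 3.**

(a) Being in or out at $t_0>0$ persists under small perturbations of the columns and of $y$.

(b) Let $\mathcal C$ be a set of columns, and let $r_0(t)$ be the residual when they are deleted. Suppose $|\langle x,r_0(t)\rangle|<t$ for all $x\in\mathcal C$ and $t\ge t^*>0$, except for one column $x^*$ at $t=t^*$. Suppose also that $|\langle x^*,r_0(t)\rangle|>t$ for $t$ just below $t^*$. Then in the full problem $x^*$ is out at every $t>t^*$. At $t$ just below $t^*$ it is in, and the rest of $\mathcal C$ is out.

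*Proof.* Solutions satisfy $\|\theta\|_1\le\|y\|^2/(2t)$, and limits of solutions are solutions. So being in persists, and the residual is jointly continuous in the columns, $y$ and $t$. Being out needs checking only on a compact range of $t$, so it persists too.

For (b), the optimality conditions give $r=r_0$ on $[t^*,\infty)$. By continuity the columns of $\mathcal C\setminus\{x^*\}$ remain out just below $t^*$. If $x^*$ also had coefficient zero there, we would have $r=r_0$, which violates optimality. ∎

## 3 Small batches fail in a one-way layout

Take $p+1$ groups of equal size, at least $d+1$ each. Let $X_0,\dots,X_p$ be their centered and normalized indicators. Group 0 is the control, and the features are $X_1,\dots,X_p$. All pairwise correlations equal $-1/p$. Li and Fithian [11] identified comparisons with a control as a setting where valid knockoffs lose their power. With batching they lose their validity.

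**Theorem 1.** Fix $\alpha,\tau,m$ and $d_{\max}$, and take this design with $\beta=0$ and any partition into batches of size at most $m$. With probability tending to one as $p\to\infty$, the procedure reports at least $p^{1/(2(m+1)^2)}$ features, simultaneously for all $d\le d_{\max}$ and all $(c,\lambda)$. In particular the FDR tends to one.

Because the conclusion is simultaneous, it covers the data-driven procedures multi-knockoff and multi-knockoff-select of [4], as well as their max and mirror methods.

*Proof.* Here $\Theta_{ij}=\frac p{p+1}(1+\delta_{ij})$, so Lemma 1 gives $s_I\ge s:=1/(m+1)$. Since $X_0=-\sum_jX_j$, property (K1) gives $\langle X_j^k,X_0\rangle=s_I-1/p$ for every knockoff. Thus the knockoffs share a common factor that the originals lack.

Put $u=\sqrt{1-s^2}$ and $\xi_j=\langle X_j,y\rangle$. Splitting off the common factor and using a union bound,
$$\max_{j,\,k\ge1}|\langle X_j^k,y\rangle|\le(u+o_P(1))\sqrt{2\log p},\qquad \max_j|\xi_j|\le(1+o_P(1))\sqrt{2\log p}.$$
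Choose $v$ with $(1+u)/2<v<\sqrt{(1+u^2)/2}$, and let $t_0=v\sqrt{2\log p}$.

Write $S_t$ for soft thresholding. The Lasso on $X$ alone has solution
$$\theta_j=\frac p{p+1}S_t(\xi_j+h),\qquad\text{where}\quad h=\frac1{p+1}\sum_jS_t(\xi_j+h).$$
By Markov's inequality, $\sum_j(|\xi_j|+1-t_0)_+\le p$ with probability tending to one. On that event the equation for $h$ has a root in $[-1,1]$ for every $t\ge t_0$. The inner product of a knockoff with the residual then has absolute value
$$\big|\langle X_j^k,y\rangle+h-(1+1/p-s_I)\theta_j\big|\le(u+1-v+o_P(1))\sqrt{2\log p}<t_0.$$
So, with probability tending to one, every knockoff in every run is out at $t_0$, and every original with $|\xi_j|>t_0+1$ is in at $t_0$.

We can write $\xi_j=\sqrt{1+1/p}\,(g_j-\bar g)$ with $g_0,\dots,g_p$ i.i.d. standard normal. Hence there are $p^{1-v^2+o_P(1)}$ such originals, and $1-v^2>s^2/2$. For every $(c,\lambda)$ they are original wins in the segment $\{W_j\ge t_0\}$, which contains no knockoff win. This segment satisfies (2) for large $p$. A union bound over $d\le d_{\max}$ completes the proof. ∎

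## 4 Bounding the FDR of batched knockoffs

Let $V^+$ and $V^-$ count the null original wins and null knockoff wins in the selected segment. By (2),
$$\mathrm{FDP}\le\frac\alpha\rho\cdot\frac{V^+}{\tau+V^-}.\tag{3}$$
The usual optional stopping argument is unavailable, because the scores in one batch can depend on the outcomes in another. As in [7], we bound the ratio over all initial segments at once.

Extend the i.i.d. sequence of Lemma 2 indefinitely and delete the ignored outcomes. Let $G_{I,0}$ be the number of original wins before the first knockoff win, and $G_{I,i}$ the number between the $i$th knockoff win and the next. For each $I$ these variables are i.i.d. and geometric, with
$$P(G\ge g)=\Big(\frac\rho{1+\rho}\Big)^g,\qquad EG=\rho,\qquad \mathrm{Var}\,G=\rho(1+\rho).$$
The contributions $V_I^\pm$ of batch $I$ to $V^\pm$ satisfy
$$V_I^+\le\sum_{i=0}^{V_I^-}G_{I,i}.\tag{4}$$

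### 4.1 A bound for any predetermined tuning parameters

**Theorem 2.** For every model, every partition into $b$ batches and every predetermined $(d,c,\lambda)$,
$$\mathrm{FDR}\le\alpha\Big(1+\frac b\tau+2\sqrt{\frac b{\rho\tau}}\Big).$$

*Proof.* For $x>1$ let $Q_I=\sup_{k\ge0}\sum_{i=1}^k(G_{I,i}-x\rho)$. Kingman's inequality [8] states that a random walk whose increments have mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$. Hence $EQ_I\le1/(x-1)$.

By (4), $V^+\le x\rho V^-+\sum_I(G_{I,0}+Q_I)$. So (3) gives
$$\frac{\mathrm{FDR}}\alpha\le x+\frac b\tau+\frac b{\rho\tau(x-1)}.$$
Take $x=1+\sqrt{b/(\rho\tau)}$. ∎

### 4.2 Additional knockoffs lower the exponent

From now on write $B=b/\tau$ and $\gamma=(d+1)/(2d)$.

**Theorem 3.** Let $d\ge2$ and $1\le\tau\le b$. For every model and every partition into $b$ batches, the max method satisfies
$$\mathrm{FDR}\le8d\,\alpha B^\gamma\log_2(8B).$$

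We use Borell's reverse hypercontractive inequality [2] in its form for two sets (see also [12]). If $Z,Z'$ are jointly Gaussian standard normal vectors with $\mathrm{Cov}(Z,Z')=\varrho I$ and $|\varrho|<1$, then for all Borel sets $S,S'$,
$$P(Z\in S,\ Z'\in S')\ge\big[P(Z\in S)\,P(Z'\in S')\big]^{1/(1-|\varrho|)}.\tag{5}$$
The case $\varrho<0$ follows from the usual one by replacing $Z'$ with $-Z'$.

*Proof.* Batches without nulls play no role, so we omit them. For a batch $I$, let $r_0(t)$ be the residual of its run with all copies of the features in $N_I$ deleted. By Lemma 1(b),
$$\langle X_j^k,r_0(t)\rangle=g_j(t)+a_I\zeta_j^k\qquad(j\in N_I),$$
where $g_j(t)=\langle\bar X_j,r_0(t)\rangle$ is $\mathcal F_I$-measurable. Write $\zeta^k=(\zeta_j^k)_{j\in N_I}$ and define
$$F_I(z)=\sup\Big\{t>0:\max_{j\in N_I}|g_j(t)+a_Iz_j|\ge t\Big\}.$$

**Claim 1.** Almost surely $F_I(\zeta^0),\dots,F_I(\zeta^d)$ are distinct. The first null of the batch has $W_j=\max_kF_I(\zeta^k)$, and it is an original win exactly when the maximum is attained at $k=0$.

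*Proof.* Condition on $\mathcal F_I$. Each $g_j$ is bounded and piecewise linear with finitely many pieces. So for all but finitely many $z\in\mathbb R$, the function $|g_j(t)+a_Iz|-t$ has a largest positive zero and changes sign there. A given value of that zero leaves at most two possible values of $z$.

Since $d\ge2$, any two of the variables $\zeta_j^k$ have a joint density. The largest zeros belonging to different columns are therefore almost surely distinct. Now apply Lemma 3(b). ∎

Let $\mathcal Y$ be generated by all the $\mathcal F_I$ and by the $\zeta_j^0$ of all nulls. By Lemma 1(b,c), the private noises of the nulls are independent of one another and of $\mathcal Y$. Put
$$t_I=F_I(\zeta^0),\qquad J_I=\mathbf 1\Big\{\max_{k\ge1}F_I(\zeta^k)>t_I\Big\},\qquad \pi_I=P(J_I=1\mid\mathcal Y).$$
Given $\mathcal Y$, the $t_I$ are constants and the $J_I$ are independent. Moreover, $\pi_I$ depends only on $\mathcal F_I$ and $\zeta^0$.

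**Claim 2.** For every $h>0$ we have $P(\pi_I\le h)\le(2h)^{(d-1)/(d+1)}$.

*Proof.* Condition on $\mathcal F_I$. Let $S$ be the set of values of $\zeta^0$ for which $\pi_I\le h$, and let $v$ be its Gaussian measure. The pair $(\zeta^0,\zeta^1)$ is exchangeable with cross-covariance $-I/d$. So (5) gives
$$v^{2d/(d-1)}\le P(\zeta^0,\zeta^1\in S)=2P\big(\zeta^0,\zeta^1\in S,\ F_I(\zeta^1)>F_I(\zeta^0)\big)\le2vh.$$
Rearranging proves the claim. ∎

Set $h=B^{-\gamma}$ and $N_0=\#\{I:\pi_I\le h\}$. Since $1-\gamma(d-1)/(d+1)=\gamma$, Claim 2 gives $EN_0\le2\tau B^\gamma$.

Given $\mathcal Y$, order the batches by decreasing $t_I$. Because $E(e^{-J_I}\mid\mathcal Y)\le e^{-\pi_I/2}$, the partial products of $e^{\pi_I/2-J_I}$ form a supermartingale. Let $\Xi\ge0$ be the largest partial sum of $\pi_I-2J_I$. The maximal inequality gives $P(\Xi>x)\le e^{-x/2}$, so $E\Xi\le2$.

Let $w$ be the smallest $W_j$ in the selected segment. Let $N$ count the batches whose first null is an original win in that segment. By Claim 1, each of them has $t_I\ge w$. Also by Claim 1, each batch with $t_I\ge w$ and $J_I=1$ contributes to $V^-$. Therefore
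$$N\le N_0+\frac1h\sum_{I:\,t_I\ge w}\pi_I\le N_0+B^\gamma(2V^-+\Xi).\tag{6}$$

It remains to count the later wins. Put $\ell=\lceil\log_2(4B)\rceil$ and
$$R_I=(G_{I,0}-\ell)_++\sup_{k\ge0}\sum_{i=1}^k(G_{I,i}-\ell).$$
Here $P(G\ge g)\le3^{-g}$, so $E2^G\le2$. Since $x_+\le2^{x-1}$ for integers $x$, the positive part of the $k$th partial sum has expectation at most $\frac12\,2^{(1-\ell)k}$. Summing gives $ER_I\le3\cdot2^{-\ell}\le1/B$.

A batch not counted in $N$ has either $G_{I,0}=0$ or no null in the segment. So (4) yields $V^+\le\ell(N+V^-)+\sum_IR_I$. Combining this with (6) and $\tau\ge1$,
$$E\frac{V^+}{\tau+V^-}\le\ell\Big(\frac{EN_0}\tau+B^\gamma E\Xi+2B^\gamma+1\Big)+1\le8\ell B^\gamma.$$
Now use (3) with $\rho=1/d$. ∎

Note that the independence of the $J_I$ relies on (K3), which was introduced in [4] on empirical grounds.

## 5 Large clustered batches attain the exponents

### 5.1 Passing to a limiting design

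Our examples depend on small parameters and are easiest to analyze in the limit. Call a feature *certified above $t_0$* if, at some $t\ge t_0$ in its own run, its original is in and all its knockoffs are out.

**Lemma 4.** Take a sequence of models with the same batches and the same set of $p_1$ true features. Suppose the Gram matrix of all the copies together with $X\beta$ converges. Suppose that in the limiting configuration, on an event $\mathcal E$, there is a $t_0>0$ for which:

- $K$ true features and $N$ null features are certified above $t_0$;
- all but at most $N'$ of the other features have all their copies out at $t_0$;
- $\tau+N'\le\alpha(K+N)$.

Then $\liminf\mathrm{FDR}\ge E[\mathbf 1_{\mathcal E}\,N/(p_1+N)]$, even if $(c,\lambda)$ is chosen from the data.

*Proof.* The law of the scores depends only on that Gram matrix. Using the columns of its square root and a common noise vector, we may assume that the columns and $y$ converge. By Lemma 3(a), on $\mathcal E$ the listed properties eventually hold along the sequence.

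For every $(c,\lambda)$, the segment $\{W_j\ge t_0\}$ then contains these $K+N$ original wins and at most $N'$ knockoff wins. It satisfies (2), so $\mathrm{FDP}\ge N/(p_1+N)$. Apply Fatou's lemma. ∎

We use three devices.

*Isolated features.* A feature orthogonal to all the others does not change $s_I$. Its copies are orthogonal to the other columns of its run, so it does not affect their scores.

*Hidden directions.* Let $w$ be a unit vector orthogonal to the rest of the construction. We put $w$ in the last batch, together with one or more features $\sqrt{1-\eta^2}\,w+\eta v$, where $v$ is a unit vector. The span of these features does not depend on $\eta>0$. By Lemma 1, the knockoffs of the other batches can therefore be taken not to depend on $\eta$. As $\eta\to0$ these features tend to $w$. Also $s_I\to0$ for the last batch, so its knockoffs merge with their originals. Thus the directions $v$ shape the knockoffs, but in the limit they are not available to the Lasso.

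*Clustering.* Replace $\Sigma$ by $(1-\delta)\Sigma+\delta\Omega$, where $\Omega_{ij}$ indicates that $i$ and $j$ share a batch, and keep $\beta$. By Lemma 1 the Gram matrix in Lemma 4 is continuous at $\delta=0$. Suppose the original inner products are nonnegative within batches and nonpositive between them. After the change, distances are less than $\sqrt2$ within batches and at least $\sqrt2$ between them, so average linkage returns our batches.

### 5.2 A single knockoff

**Theorem 4.** Let $d=1$, $b\ge2$, $m\ge1$ and $K=\lceil\tau/\alpha\rceil$. Consider models with $b$ clustered batches of at least $m$ features each.

(a) If $K\le(b-1)m$, the supremum of the FDR over those with $p=bm+1$ and $\beta=0$ is at least $\binom{(b-1)m}K\big/\binom{bm+1}K$.

(b) Some such model has $\mathrm{FDR}\ge(b-1)\alpha/(\tau+2b\alpha)$.

With $b=40$, $m=5$, $\tau=1$ and $\alpha=0.1$, part (a) gives $\prod_{i=0}^5\frac{191-i}{201-i}>0.73$ for $p=201$. Many simulations in [4] use $p=200$ and $b=40$. Letting $\alpha\to0$ in (b) gives $\Lambda_1(b)\ge b-1$.

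*Proof.* Take orthonormal vectors $e_{ik}$, for $1\le i\le m$ and $0\le k<b$. For $1\le k<b$, let batch $k$ be $\{e_{1k},\dots,e_{mk}\}$. The last batch hides the $m$ directions $v_i=-b^{-1/2}\sum_{k=0}^{b-1}e_{ik}$. The sign condition for clustering holds.

The dual vector $X_j^\dagger$ of the feature $e_{ik}$ is $e_{ik}-e_{i0}$. Hence $\Theta_{II}$ is twice the identity in each of the first $b-1$ batches. Lemma 1 gives $s_I=1$ and $U_j^1=0$, so the knockoff of $e_{ik}$ is $e_{i0}$. All these batches therefore have the same knockoffs.

In the limit $\delta,\eta\to0$, the columns of each run are orthonormal apart from repetitions of $w$. Let $N$ count the values $|\langle e_{ik},y\rangle|$, $k\ge1$, that exceed all the $m+1$ values $|\langle e_{i0},y\rangle|$ and $|\langle w,y\rangle|$. Take $t_0$ just above the largest of the latter. Those $N$ features are certified above $t_0$, and all copies of the other features are out at $t_0$. The $bm+1$ values are i.i.d., so
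$$P(N\ge g)=\binom{(b-1)m}g\Big/\binom{bm+1}g.$$
Lemma 4 on the event $\{N\ge K\}$, with no true features, proves (a).

For (b), add $K$ isolated true features to the first batch and let their coefficients grow. They become certified, and Lemma 4 gives the lower bound $E[N/(K+N)]$.

As $m\to\infty$, $N$ converges in law to a geometric variable $G$ with $EG=b-1$ and $EG^2=(b-1)(2b-1)$. By Cauchy–Schwarz,
$$E\frac G{K+G}\ge\frac{(EG)^2}{E[G(K+G)]}=\frac{b-1}{K+2b-1}>\frac{(b-1)\alpha}{\tau+2b\alpha}.$$
The strict inequality absorbs the approximation errors. ∎

### 5.3 Multiple knockoffs

**Theorem 5.** For each $d\ge2$ there is a constant $C_d$ with the following property. Let $b\ge4$, $1\le\tau\le b$, $\alpha\le\tau/b$ and $m\ge1$. There is a model with $b$ clustered batches of at least $m$ features each for which
$$\mathrm{FDR}\ge\frac{\alpha B^\gamma}{C_d\sqrt{\log2B}},$$
however $(c,\lambda)$ is chosen, including from the data.

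We would like to sort one null from each batch by $\zeta_j^0$, since a large value makes an original win very likely. No run can distinguish a null original from its knockoffs. It can, however, compute $-\sum_{i\ne j}\zeta_i^0$ from the other batches, and this equals $\zeta_j^0$ up to a term common to all $j$. The design below makes each run do so.

*Proof.* Put $q=b-1$ and $K=\lceil3d\tau/\alpha\rceil\ge q$.

*The design.* Take orthonormal vectors $e_1,\dots,e_q,u_1,\dots,u_q$ and parameters $\kappa,\nu\in(0,1/2)$. The *core* consists of $q$ *targets* and $q$ *levers*, all null:
$$X_j=\sqrt{1-\nu^2}\,e_j+\nu u_j,\qquad H_j=\frac{\kappa e_j-\sum_{i\ne j}e_i}{\sqrt{\kappa^2+q-1}}.$$
The levers have the same span as the $e_i$, so the core is linearly independent.

Let $\mathcal A_j=\{X_i:i\ne j\}\cup\{H_j\}$. Its Gram matrix $\Gamma$ is positive definite with nonpositive off-diagonal entries, so $\omega=\Gamma^{-1}\mathbf 1$ has positive entries. Set $\Delta=1/(4+4\|\omega\|_1)$. Define a vector $\mu_j$ indexed by the core by
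$$\mu_j(x)=\begin{cases}-1&x\in\mathcal A_j,\\ 1-\Delta&x=X_j,\\ 0&\text{otherwise.}\end{cases}$$

For large $M$ there are orthonormal *triggers* $T_1,\dots,T_q$ with $\langle T_j,x\rangle=\mu_j(x)/M$ for all core columns $x$, because the required Gram matrix is positive definite. Let $w'$ be a new orthogonal unit vector, and let $v$ be the unit vector proportional to $Mw'-\sum_jT_j$.

Batch $j\le q$ contains $X_j$ and $T_j$. The last batch contains the levers and the pair of features that hides $v$. Add $K-q$ isolated true features to the first batch, and pad every batch to size at least $m$ with isolated nulls.

By symmetry the first $q$ batches share the values $s=s_I$ and $a=a_I$. A target is at distance $\nu$ from the span of the levers, so its diagonal entry in $\Theta$ is at least $\nu^{-2}$. As $M\to\infty$ we have $\Theta_{II}\to\mathrm{diag}(\nu^{-2},1,\dots,1)$. By Lemma 1, $a\le\nu$ and $a\to\nu$. Put
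$$L=M\,\frac{1-a^2}{a^2}\ge M,\qquad y_0=L\Big(Mw'-\sum_jT_j\Big).$$
Choose $\beta$ so that the hidden pair contributes $Ay_0$ to the mean, each trigger has coefficient $-\sqrt A$, and each isolated true feature has coefficient $2A$. There are $K+2$ true features.

We take limits in this order: $\delta\to0$, $\eta\to0$, $A\to\infty$, $M\to\infty$, $\nu\to0$, $\kappa\to0$. Lemma 4 handles the first two, so we work at $\delta=\eta=0$. There $w$ and the isolated features are orthogonal to everything else, and we set them aside.

**Claim 3.** For large $M$ there are $t^*\in(1/2,1)$ and $\psi>0$, not depending on $j$, with the following properties. Consider run $j\le q$ with response $y_0$ and with the copies of $X_j$ deleted, and let $r_0(t)$ be its residual.

(i) Near $t^*$, the columns with nonzero coefficients are those of $\mathcal A_j$, the triggers and the knockoffs of $T_j$. They are linearly independent, and the other retained columns satisfy their optimality inequalities strictly.

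(ii) Near $t^*$ we have $\langle X_j,r_0(t)\rangle-t=\psi(t^*-t)$. For all $t>t^*$ we have $|\langle X_j,r_0(t)\rangle|<t$.

(iii) The retained core columns are out at 2.

Moreover, in the last run with response $y_0$, all core columns are out at $1/2$.

*Proof.* For $t\ge L$ the solution is zero, since core columns have inner product $O(L/M)$ with $y_0$.

For $t<L$ we look for a solution in which all trigger copies have negative coefficients, equal across the copies of $T_j$. Let $\theta$ be the core coefficients, and put $\vartheta_i=t-L-\mu_i^T\theta/M$. The optimality equations give $T_i$ the coefficient $\vartheta_i$ for $i\ne j$. They give the copies of $T_j$ the total coefficient $\vartheta_j/(1-a^2)$, because $\langle T_j^k,\bar T_j\rangle=1-a^2$. By the choice of $L$, the inner products of the core columns with the residual are then
$$\mu_j+O(t/M)-\big(\Sigma_{\rm core}+O(M^{-2})\big)\theta,\tag{7}$$
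where $\Sigma_{\rm core}$ is the Gram matrix of the core and the matrix error is symmetric. So $\theta=0$ is optimal for $t\ge2$, with strict inequalities. This proves (iii).

On $[1-2\Delta,2]$, the vector $\theta$ solves a strictly convex Lasso problem whose data converge as $M\to\infty$. It therefore converges uniformly to the solution obtained by dropping the errors in (7). In particular it stays bounded, so the trigger coefficients are indeed negative.

The limiting solution is $-(1-t)_+\omega$ on $\mathcal A_j$ and zero elsewhere. To check this, note that for $t\le1$ the columns of $\mathcal A_j$ have inner product $-t$ with the residual. The other levers have inner product at most $2\Delta\|\omega\|_1<1/2<t$ in absolute value.

For $X_j$ the limiting inner product is $1-\Delta+(1-t)_+\chi$, where $\chi=\omega_{H_j}\langle X_j,H_j\rangle>0$. It crosses the line $t$ exactly once, at $1-\Delta/(1+\chi)$. Near that point the coefficients on $\mathcal A_j$ are nonzero and the inequalities for the other levers are strict. Hence (i) and (ii) hold for large $M$. Linear independence holds because the limiting Gram matrix is block diagonal and positive definite. By symmetry, $t^*$ and $\psi$ do not depend on $j$.

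In the last run the knockoffs duplicate their originals and no trigger has knockoffs. The same calculation with $\theta=0$ gives (7) without the term $\mu_j$, which proves the final assertion. ∎

Let $P_j$ be the projection orthogonal to the columns listed in (i).

**Claim 4.** Almost surely, the following hold for all large $A$. The triggers and the isolated true features are certified above $A$. All copies of the remaining features other than the targets are out at $A/2$. The largest score of target $j$ is
$$At^*+\psi^{-1}\max_k\langle P_jX_j^k,\varepsilon\rangle,\tag{8}$$
and all its copies are out at any larger penalty. If $\zeta_j^0=\max_k\zeta_j^k$, the target is certified above any smaller penalty.

*Proof.* Apart from the isolated features, $y/A\to y_0$. By Lemma 3(a), the support, signs and strict inequalities in (i) persist near the penalty $At^*$. On that interval the residual is $P_jy$ plus a fixed multiple of $t$.

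The projection $P_j$ annihilates the triggers. The copies of the null $X_j$ have equal inner products with $X\beta$ and with the retained columns. Hence
$$\langle X_j^k,r_0(t)\rangle-t=\psi(At^*-t)+\langle P_jX_j^k,\varepsilon\rangle.$$
Above that interval, the strict inequality in (ii) persists by continuity. By Lemma 1(b),
$$\langle P_jX_j^k,\varepsilon\rangle=\langle P_jX_j,\varepsilon\rangle+a(\zeta_j^k-\zeta_j^0),\tag{9}$$
and these numbers are almost surely distinct. Lemma 3(b) now gives the assertions about the targets.

At penalties above $2A$ the core is out, so the mutually orthogonal triggers enter separately. All copies of $T_j$ have inner product $-AL+o(A)$ with $y$. The original exceeds each knockoff in absolute value by $s\sqrt A+O(1)$, so it enters first.

An isolated true feature has inner product $2A+O(1)$ with $y$, against $2A(1-s)+O(1)$ for its knockoffs. The isolated nulls and $w$ have bounded scores. The levers are covered by the last assertion of Claim 3. ∎

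**Claim 5.** In the remaining limits, $\zeta_1,\dots,\zeta_q$ converge in law to independent vectors. With probability tending to one, the scores (8) are in the same order as $\zeta_1^0,\dots,\zeta_q^0$.

*Proof.* The vector $D_j^0$ is orthogonal to the levers, and hence to $e_j$. So $\langle D_j^0,u_j\rangle=a/\nu\to1$, and $\|D_j^0-u_j\|\to0$ as $M\to\infty$. Together with Lemma 1(c), this gives the asymptotic independence.

Modulo the span of $\mathcal A_j$, the target $X_j$ equals $\nu(u_j-\kappa^{-1}\sum_{i\ne j}u_i)$. As $M\to\infty$ the trigger copies become orthogonal to the core. As $\nu\to0$ the span of $\mathcal A_j$ tends to that of the $e_i$. Therefore $\nu^{-1}P_jX_j\to u_j-\kappa^{-1}\sum_{i\ne j}u_i$. By (9),
$$\frac\kappa\nu\max_k\langle P_jX_j^k,\varepsilon\rangle=\zeta_j^0-\sum_{i=1}^q\zeta_i^0+\kappa\max_k\zeta_j^k+o_P(1).$$
The sum is common to all $j$. Letting $\kappa\to0$ proves the claim. ∎

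**Claim 6.** Sufficiently far along these limits, with $\delta,\eta>0$, the batches are clustered.

*Proof.* Average linkage first joins the hidden pair. It then joins the levers, whose mutual inner products tend to $(q-2)/(q-1)\ge1/2$, while all other positive inner products tend to zero. The lever cluster is at average distance greater than $\sqrt2$ from each target and each trigger.

Next it joins each $X_j$ to $T_j$. Their inner product is of order $1/M$, and the other positive inner products still in play are $O(\eta+\delta)$.

The hidden pair is at average distance greater than $\sqrt2$ from $\{X_j,T_j\}$, because $\langle v,T_j\rangle<0$ and $|\langle v,X_j\rangle|\le(q/M)|\langle v,T_j\rangle|$. All other inner products between batches are nonpositive. At this stage clusters in different batches are at average distance at least $\sqrt2$, and clusters in one batch are closer than that. So the subsequent merges complete our batches before joining any two of them. ∎

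*Counting the wins.* Choose $z\ge0$ with $z^2=\frac{d-1}d\log B$. Among the targets with $\zeta_j^0>z$, let $N$ count those with $\zeta_j^0=\max_k\zeta_j^k$, and let $N'$ count the rest.

By Claims 4 and 5, with probability tending to one some $t_0\in(A/2,A)$ separates the largest scores of these targets from those of the other targets. If $N'\le2d\tau$, then $\tau+N'\le\alpha K$. By Lemma 4, the limiting FDR is at least
$$\frac{E\big[N\,\mathbf 1\{N'\le2d\tau\}\big]}{K+2+q},\tag{10}$$
computed with independent $\zeta_1,\dots,\zeta_q$.

A target counted in $N'$ has $\zeta_j^0+\zeta_j^k>2z$ for some $k\ge1$. This sum has variance $2(d-1)/d$, so
$$EN'\le qd\,e^{-z^2d/(d-1)}\le d\tau.$$
By symmetry among the copies, a target is counted in $N$ with probability at least $\bar\Phi(z)/(d+1)$, where $\bar\Phi$ is the normal upper tail. Given that it is, Markov's inequality for the other targets shows that $N'\le2d\tau$ with probability at least $1/2$.

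Finally, $\alpha\le\tau/b$ gives $K+2+q\le5d\tau/\alpha$. So (10) is at least
$$\frac{\alpha q\,\bar\Phi(z)}{10d(d+1)\tau}.$$
The theorem follows from $q\ge b/2$ and
$$\bar\Phi(z)\ge\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z)}=\frac{B^{\gamma-1}}{\sqrt{2\pi}\,(1+z)}.\qquad∎$$

## 6 Discussion

The finite sample guarantee of [4] does not extend to batched knockoffs, even up to a constant factor. Neither clustering nor a lower bound on the batch size changes this. For fixed $d$ and predetermined $(c,\lambda)$, keeping the worst-case inflation bounded requires an offset of order $b$ in place of the usual $+1$ (Theorems 4 and 5), and such an offset suffices (Theorem 2). Exact control is available at any offset by dividing the nominal level by the factor in Theorem 2.

These are worst-case results, and they do not contradict the simulations in [4]. The designs of Section 5 are very ill-conditioned. The design of Section 3 is ordinary, but for batches of size five our argument needs a very large $p$.

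Three questions remain open. For $d\ge2$ our bounds on $\Lambda_d(b)$ differ by a factor of order $(\log b)^{3/2}$. For the mirror method and other predetermined $(c,\lambda)$, we only know that the exponent lies between $(d+1)/(2d)$ and 1. Finally, Theorem 5 needs $\alpha\le\tau/b$, because its design uses a true feature in each batch. So for $d\ge2$ we do not know the smallest number of batches that can drive the FDR close to one at a given level.
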